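# On the Size of Strict Stable Classes of Normal Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strict stable classes of a normal logic program are the elementary oscillations of its Gelfond–Lifschitz operator. The trap space semantics locates these oscillations, since every regular model covers one. We ask how large a strict stable class can be when it lies in a trap space with finitely many, say $n$, undefined atoms. Sperner's theorem places the maximum between $N=\binom{n}{\lfloor n/2\rfloor}$ and $2N$, and the value $2N$ is reached for $n=3$. We determine the maximum to second order: it is $(1+o(1/n))N$ for even $n$ and $(1+1/n+o(1/n))N$ for odd $n$. The lower bound is realized by negative programs, of exponential size, that have a single stable trap space. Both cases agree to this order with the Katona–Tarján number $2\binom{n-1}{\lfloor (n-1)/2\rfloor}$. That number is not the exact answer, as it is exceeded by an exponentially large amount for infinitely many $n$. The same estimates hold for the longest synchronous limit cycle of a Boolean network with $n$ components and only negative interactions.

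## 1 Introduction

The *stable models* of a Normal Logic Program (NLP) $P$ are the fixed points of an order-reversing operator $F_P$ on two-valued interpretations [6]. This operator need not have a fixed point. One response is to leave some atoms undefined, which leads to *stable partial models* and *regular models* [12, 16]. Another is to accept oscillation, which leads to the *stable classes* of Baral and Subrahmanian [1]. Inoue and Sakama [7] introduced the analogous *supported classes* for the immediate consequence operator $T_P$. Minimal classes are called *strict*, and the finite strict classes are the cycles of the corresponding transition graph.

Trinh, Soliman, Fages and Benhamou [15] connected the two responses through the *trap space semantics*. They identify the regular models with the minimal stable trap spaces and observe that each of them covers a strict stable class. They also show that the least stable trap space covering a stable class is a stable partial model. A three-valued model can therefore be read as a summary of oscillations, with the undefined atoms as those allowed to change. This suggests a quantitative question that, to our knowledge, has not been considered: *how large a strict stable class can $n$ undefined atoms hide?*

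For supported classes the answer is $2^n$, because every map on the subsets of $n$ atoms has the form $T_P$. For stable classes, denote the answer by $\lambda(n)$, and put

$$N=\binom{n}{\lfloor n/2\rfloor},\qquad K=\binom{n-1}{\lfloor (n-1)/2\rfloor}.$$

Then $2K=N$ for even $n$ and $2K=(1+1/n)N$ for odd $n$. It is classical that a cycle of an order-preserving map is an antichain (see, e.g., [13]), so it has at most $N$ members by Sperner's theorem [14]. Applied to $F_P^2$, this gives $\lambda(n)\le 2N$, the best earlier bound that we know. An odd loop on three atoms attains it.

The closest other results concern set families with few comparable pairs. Katona and Tarján [8] proved that if each member of a family is comparable with at most one other, then the largest possible size is $2K$. Galliano and Kang [5] obtained the bound $(1+o(1))N$ when all components of the comparability graph have order $2^{o(n/\log n)}$. Neither hypothesis is available here, since the comparability graph of a strict stable class may be connected and may have large degree.

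In this paper, we prove that

$$2K-2\;\le\;\lambda(n)\;\le\;\Bigl(1+O\Bigl(\frac{1}{n\ln\ln n}\Bigr)\Bigr)\,2K .$$

Thus the factor two disappears, and what remains of it at order $1/n$ depends on the parity of $n$. For $n\ge4$ the lower bound is realized inside a regular model. We also show that $\lambda(n)\ge 2K+2\binom{2s}{s}-6$ when $n=6s+3$, so an error term is necessary. The upper bound uses Lubell's random chains [10]. We first reduce to classes in which each member is comparable with at most two others. We then show that the gain from a second comparable member is cancelled by chains that miss the class.

Section 2 collects the background. Section 3 describes the order structure of strict stable classes, and Section 4 constructs large ones. Section 5 gives the upper bound, and Section 6 concludes. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Normal Logic Programs

An NLP $P$ is a finite set of rules $p\leftarrow p_1,\dots,p_k,{\sim}q_1,\dots,{\sim}q_l$. It is *negative* if $k=0$ in every rule. A two-valued interpretation is a subset $J$ of the Herbrand base. The reduct $P^J$ is obtained from the ground instances of the rules by deleting those with some $q_i\in J$, and then erasing the remaining negative literals. Its least model is $F_P(J)$. The operator $F_P$ is *antitone*: $J\subseteq J'$ implies $F_P(J')\subseteq F_P(J)$.

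A three-valued interpretation is a pair $I=(L,U)$ of two-valued ones with $L\subseteq U$. Its *undefined atoms* are those of $U\setminus L$. It *covers* the subsets of $\mathcal S(I)=\{J\mid L\subseteq J\subseteq U\}$. We use the standard facts that $I$ is a stable partial model iff $L=F_P(U)$ and $U=F_P(L)$, and that such a model always exists [12, 16]. A *regular model* is a stable partial model for which $\mathcal S(I)$ is minimal.

**Definition 2.1** ([1, 15]). A non-empty set $S$ of two-valued interpretations is a *stable class* of $P$ if $F_P(S)=S$. It is *strict* if no proper subset is a stable class. A three-valued interpretation $I$ is a *stable trap space* if $F_P(\mathcal S(I))\subseteq\mathcal S(I)$.

Since $F_P$ is antitone, every stable partial model is a stable trap space.

**Example 2.1.** Let $P=\{p\leftarrow{\sim}q;\ q\leftarrow{\sim}r;\ r\leftarrow{\sim}p\}$. Its only regular model leaves all three atoms undefined. This model covers two strict stable classes. One is $\{\emptyset,\{p,q,r\}\}$, and the other is the cycle

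$$\{p\}\to\{p,q\}\to\{q\}\to\{q,r\}\to\{r\}\to\{p,r\}\to\{p\},$$

which has $6=2N$ members.

### 2.2 Extremal Set Theory

Let $[n]=\{1,\dots,n\}$. We write $x+i$ for $x\cup\{i\}$ when $i\notin x$, and $x-i$ for $x\setminus\{i\}$ when $i\in x$. *Layer $k$* consists of the $k$-subsets of $[n]$. For $x\subseteq[n]$, put

$$t(x)=\bigl|\,|x|-n/2\,\bigr|,\qquad w(x)=\binom{n}{|x|}^{-1}.$$

Thus $w(x)$ is the probability that a uniformly random maximal chain of $2^{[n]}$ contains $x$. Call $x$ *central* if $t(x)\le n/50$. By Hoeffding's inequality, only $O(N/n^2)$ sets are not central. Multiplying ratios of consecutive binomial coefficients gives

$$Nw(x)\ge 1+\frac{2t(x)^2-1}{n}.\tag{1}$$

In the same way, $\binom{n-1}{|x|}=K\exp\bigl(-O((t(x)^2+1)/n)\bigr)$ for central $x$. All implied constants in this paper are absolute.

We need two further results. A family is *intersecting* if any two of its members meet.

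**Lemma 2.1** (Erdős–Ko–Rado [3]). *If $1\le\ell\le r/2$, an intersecting family of $\ell$-subsets of an $r$-set contains at most a fraction $\ell/r$ of all $\ell$-subsets.*

The second is the logarithmic Sobolev inequality of Lee and Yau for the Bernoulli–Laplace model, applied to an indicator function (see also [11]).

**Lemma 2.2** ([9]). *There is an absolute constant $c>0$ with the following property. Let $r/4\le k\le 3r/4$, and let $E$ be a non-empty family of $k$-subsets of $[r]$. Then the number of triples $(x,p,q)$ with $x\in E$, $p\in x$, $q\in[r]\setminus x$ and $x-p+q\notin E$ is at least*

$$c\,r\,|E|\,\ln\Bigl(\tbinom rk\big/|E|\Bigr).$$

## 3 Structure of Strict Stable Classes

We begin with the quantity under study and its combinatorial counterpart.

**Definition 3.1.** Let $\lambda(n)$ be the largest size of a strict stable class of an NLP, among classes covered by a three-valued interpretation with $n$ undefined atoms.

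**Definition 3.2.** An *antitone cycle* on $[n]$ is a non-empty family $S\subseteq 2^{[n]}$ together with a permutation $f$ of $S$ that has a single orbit and satisfies $x\subseteq y\Rightarrow f(y)\subseteq f(x)$.

Definition 3.1 allows function symbols, but they make no difference:

**Proposition 3.1.** *The number $\lambda(n)$ equals each of the following:*

1. *the largest size of an antitone cycle on $[n]$;*
2. *the largest size of a strict stable class of an NLP with $n$ ground atoms;*
3. *the largest length of a cycle of an antitone map $2^{[n]}\to2^{[n]}$.*

The maps in the last item are the synchronous Boolean networks whose interactions are all negative.

An *edge* of a family $S$ is a pair $a\subsetneq b$ of members, and these members are then *neighbors*. The edges form the *comparability graph* of $S$. An edge is *short*, with *direction* $j$, if $b=a+j$. Otherwise it is *long*. The comparability graph of an antitone cycle is either empty or a bipartite circulant:

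**Proposition 3.2.** *Let $(S,f)$ be an antitone cycle that is not an antichain. Then $S$ is the disjoint union of two antichains $A$ and $B$ of the same size $m$, which $f$ exchanges. Every edge has its smaller end in $A$ and its larger end in $B$. Moreover, there is a non-empty set $D=-D$ of odd residues modulo $2m$ such that the neighbors of any $x\in S$ are the sets $f^r(x)$ with $r\in D$.*

We call $d=|D|$ the *degree* of $S$. Example 2.1 has degree two. Complementing all sets gives another antitone cycle, with the roles of $A$ and $B$ exchanged. We refer to this as *duality*.

Fix $s_0\in D$. Put $\sigma=f^{s_0}$, and let $\Delta(x)$ be the symmetric difference of $x$ and $\sigma(x)$. The fact that powers of $f$ commute restricts the edges as follows.

**Lemma 3.1.** *In the setting of Proposition 3.2:*

1. *for each $x\in S$, the sets $b\setminus a$, taken over the edges $a\subsetneq b$ at $x$, form a union of two intersecting families;*
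2. *if $d\ge3$, then every edge is long;*
3. *every edge $a\subsetneq b$ satisfies $b\setminus a\subseteq\Delta(a)\cup\Delta(b)$.*

## 4 Existence of Large Strict Stable Classes

Our constructions lie in two consecutive layers. We first show that many small components can be joined into one cycle.

**Lemma 4.1.** *Let $S$ be contained in layers $k$ and $k+1$. Suppose that its comparability graph has an odd number of components, and that these are all single edges or all hexagons. Then $S$ is an antitone cycle for a suitable $f$.*

Such a cycle can be placed inside a regular model:

**Lemma 4.2.** *Let $(S,f)$ be an antitone cycle contained in layers $k$ and $k+1$, where $1\le k\le n-2$ and $|S|>2$. Then $S$ is a strict stable class of a negative NLP with atoms $[n]$ whose only stable trap space, and only regular model, is $(\emptyset,[n])$.*

We apply these lemmas to the middle layer, to the matching of Katona and Tarján [8], and to a family assembled from copies of Example 2.1.

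**Theorem 4.1 (main result).** *For every $n\ge4$, there is a negative NLP with $n$ atoms and a single stable trap space that has a strict stable class of size at least $2K-2$. For even $n$, the size can be made $2K$. For $n=6s+3$, it can be made at least*

$$2K+2\binom{2s}{s}-6.$$

The last value exceeds $2K$ for all $s\ge2$, by an amount of order $2^{n/3}/\sqrt n$.

## 5 Upper Bounds

In Sections 5.1–5.3, $n$ is sufficiently large and $(S,f)$ is an antitone cycle on $[n]$ that is not an antichain and has $|S|=2m\ge N$. We keep the notation of Section 3.

### 5.1 The First-Order Bound

Let $S^\circ$ be the set of central members of $S$. Let $p_i$ be the probability that a uniformly random maximal chain contains exactly $i$ members of $S^\circ$. No chain contains three, so

$$\sum_{x\in S^\circ}w(x)=1+p_2-p_0.\tag{2}$$

Lemma 3.1(1) lets us bound $p_2$ by the Erdős–Ko–Rado theorem, in the spirit of Bollobás's inequality for intersecting antichains [2]. This already removes the factor two.

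**Lemma 5.1.** *We have $m=(1+O(1/n))K$ and $p_0=O(1/n)$. For every $\tau>0$, the number of $x\in S$ with $t(x)>\tau$ is $O(N/\tau^2+N/n^2)$.*

### 5.2 Reduction to Degree at Most Two

Lemma 3.1(3) now forces the degree to be bounded. Once it is bounded, long edges produce too many chains that miss $S^\circ$.

**Lemma 5.2.** *There are $O(N/n)$ long edges, and $d\le2$.*

**Lemma 5.3.** *We have $p_2\le d/n+O(n^{-3/2})$.*

Our aim is to show that $p_2-p_0\le(1+o(1))/n$. Lemma 5.3 gives this for $d=1$. For $d=2$ we need a sharp lower bound on $p_0$.

### 5.3 Classes of Degree Two

Assume throughout this subsection that $d=2$. Call $x\in S$ *tame* if $x$ and its two neighbors lie only on short edges. By Lemma 5.2, all but $O(N/n)$ members are tame.

**Definition 5.1.** A set is *low* if it is contained in a member of $S$ and contains none. It is *high* if it contains a member of $S$ and is contained in none. A *gap in direction $j$* is a pair $(y,y+j)$ with $y$ low and $y+j$ high. Let $g_j$ be the number of these gaps, and put $g=\sum_jg_j$.

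**Lemma 5.4.** *We have $p_0\ge g/(nK)$, and hence $g=O(N)$.*

We will find about one gap for every two edges. The first step is to show that exchanging one element rarely moves a set out of $A$ or out of $B$.

**Lemma 5.5.** *There are $O(nN)$ triples $(a,p,q)$ with $a\in A$, $p\in a$, $q\notin a$ and $a-p+q\notin A$. The same holds with $B$ in place of $A$.*

Put $E_j=\{a\in A\mid j\notin a,\ a+j\in B\}$ and $e_j=|E_j|$. Then $\sum_je_j=2m-O(N/n)$. Let $J(\delta)=\{j\mid e_j\ge\delta N\}$. The next lemma says that a few directions carry almost all edges. Deducing such a statement from the expansion of small sets is the idea behind Friedgut's theorem [4]; for its use on a layer, see [11].

**Lemma 5.6.** *For $0<\delta\le1/2$, we have $|J(\delta)|\le2/\delta$ and*

$$\sum_{j\notin J(\delta)}e_j=O\Bigl(\frac{N}{\ln(1/\delta)}+\frac Nn\Bigr).$$

Call $x\in S$ *typical* if it is tame, $t(x)\le n^{1/4}$, and both edges at $x$ have directions in $J(n^{-1/4})$. By Lemmas 5.1 and 5.6, all but $O(N/\ln n)$ members are typical. A local argument shows that a single exchange rarely leads from a typical member of $B$ to a typical member of $A$:

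**Lemma 5.7.** *For each $j\in[n]$, there are $O(\sqrt n\,N)$ pairs $(b,i)$ such that $b\in B$ is typical, $i\in b$, $j\notin b$, and $b-i+j$ is a typical member of $A$.*

We can now compare gaps with edges, one direction at a time.

**Lemma 5.8.** *For each $j\in[n]$, we have $g_j\ge e_j/2-O(N/\ln n)$. Consequently,*

$$p_0\ge\frac1n-O\Bigl(\frac1{n\ln\ln n}\Bigr).$$

### 5.4 The Second-Order Bound

Inserting Lemmas 5.3 and 5.8 into (2) gives an upper bound that matches Theorem 4.1.

**Theorem 5.1 (main result).** *As $n\to\infty$,*

$$2K-2\le\lambda(n)\le\Bigl(1+O\Bigl(\frac1{n\ln\ln n}\Bigr)\Bigr)2K.$$

*In particular, $n(\lambda(n)/N-1)$ tends to $0$ along even $n$ and to $1$ along odd $n$. The same estimates hold if one considers only strict stable classes covered by a regular model with $n$ undefined atoms.*

The proof also restricts the shape of any class that reaches Sperner's bound.

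**Corollary 5.1.** *Let $n$ be sufficiently large. Suppose that a strict stable class has at least $N$ members and is covered by a three-valued interpretation with $n$ undefined atoms. Then its comparability graph is regular of degree $0$, $1$ or $2$. Each of these degrees occurs for infinitely many $n$.*

## 6 Conclusion

We have determined, to second order, the length of the longest stable oscillation that a trap space with $n$ undefined atoms can cover. The table compares it with the two classical cases.

| Operator on $n$ atoms | Longest cycle |
|---|---|
| $T_P$, arbitrary $P$ | $2^n$ |
| $T_P$, negation-free $P$ | $N$ |
| $F_P$, even $n$ (Theorem 5.1) | $(1+o(1/n))N$ |
| $F_P$, odd $n$ (Theorem 5.1) | $(1+1/n+o(1/n))N$ |

The exact value of $\lambda(n)$ remains open. Our bounds leave much room for the difference $\lambda(n)-2K$, and we do not know whether it is positive for all large even $n$. The programs of Section 4 have exponentially many rules. It would be interesting to know how closely programs of polynomial size, on the same atoms, can approach $\lambda(n)$.

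## A Detailed Proofs

Unless stated otherwise, "the chain" means a uniformly random maximal chain of $2^{[n]}$.

### Proofs for Section 3

**Proof of Proposition 3.1.** Let $S$ be a strict stable class covered by $(L,U)$, where $|U\setminus L|=n$. Since $S$ is finite and $F_P(S)=S$, the operator permutes $S$. Each orbit is a stable class, so there is only one orbit. The map $J\mapsto J\setminus L$ is an order embedding, and it turns $S$ into an antitone cycle on $U\setminus L$.

Conversely, let $(S,f)$ be an antitone cycle on $[n]$. For each $x\in S$ and $p\in f(x)$, take the rule with head $p$ and body $\{{\sim}q\mid q\notin x\}$. Add the rules $p\leftarrow p$ for $p\in[n]$, so that all atoms occur. The resulting program satisfies

$$F_P(J)=\bigcup\{f(x)\mid x\in S,\ J\subseteq x\}.$$

For $J\in S$ this equals $f(J)$, because $f$ is antitone. Hence $S$ is a strict stable class of $P$ and a cycle of the antitone map $F_P$. Finally, every cycle of an antitone map is an antitone cycle. ∎

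**Proof of Proposition 3.2.** The permutation $f$ sends edges to edges, so it is an automorphism of the finite comparability graph. It acts transitively and commutes with its powers. Therefore

$$D=\{r\bmod|S| : f^r(x)\text{ is a neighbor of }x\}$$

does not depend on $x$. This set is non-empty, and $D=-D$ because adjacency is symmetric.

Suppose that some residue in $D$ has an even positive representative $r$. Then $f^r$ preserves strict inclusion, so $x,f^r(x),f^{2r}(x),\dots$ is an infinite strictly monotone sequence. This is impossible. Hence $|S|=2m$ is even and all residues in $D$ are odd.

Choose an edge $a_0\subsetneq b_0$. Let $A$ and $B$ consist of the even and the odd iterates of $a_0$, respectively. Both are antichains of size $m$, and $b_0\in B$. Applying powers of $f^2$ to this edge shows that every member of $A$ is properly contained in a member of $B$. As $B$ is an antichain, no member of $B$ is contained in a member of $A$. ∎

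**Proof of Lemma 3.1.** Let $a\in A$, and let $r,s\in D$ with $r+s\ne0$. Put $b=f^r(a)$, $b'=f^s(a)$ and $a'=f^{r+s}(a)$. Then $a'\in A\setminus\{a\}$ is a neighbor of both $b$ and $b'$. Since $A$ is an antichain,

$$a\subsetneq a\cup a'\subseteq b\cap b'.\tag{3}$$

(1) Split $D$ into two parts, neither containing two distinct opposite residues. By (3), the non-empty sets $f^r(a)\setminus a$, for $r$ in one part, meet pairwise. The case $x\in B$ follows by duality.

(2) If $d\ge3$, then for each $r\in D$ we can choose $s\in D\setminus\{r,-r\}$. Then $b\ne b'$, so $b\cap b'\subsetneq b$. By (3), the edge $a\subsetneq b$ is long.

(3) The map $\sigma$ is an odd power of $f$, so $\sigma(b)\subseteq\sigma(a)$. Let $u\in b\setminus a$. If $u\notin\sigma(b)$, then $u\in\Delta(b)$. Otherwise $u\in\sigma(a)$, and so $u\in\Delta(a)$. ∎

### Proofs for Section 4

**Proof of Lemma 4.1.** Suppose that there are $q$ components, each with $h\in\{2,6\}$ vertices. Consider the graph on $\mathbb Z_{hq}$ that joins $i$ to $i\pm q$. It has $q$ components of the same shape. Since $q$ is odd, each of its edges joins an even residue to an odd one. We can therefore identify it with the comparability graph of $S$ in such a way that the even residues are the members in layer $k$. The map $i\mapsto i+1$ has one orbit, preserves adjacency and exchanges the two layers. Hence it reverses inclusion. ∎

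**Proof of Lemma 4.2.** Define $F$ to be $f$ on $S$. For $y\notin S$, put $F(y)=[n]$ if $|y|\le k$, and $F(y)=\emptyset$ otherwise.

We check that $F(y')\subseteq F(y)$ whenever $y\subsetneq y'$. This holds if both sets are in $S$. If $y\in S$ and $y'\notin S$, then $F(y')=\emptyset$. If $y\notin S$, then either $F(y)=[n]$, or $|y'|\ge k+2$ and $F(y')=\emptyset$.

For each $y\subseteq[n]$ and $p\in F(y)$, take the rule with head $p$ and body $\{{\sim}q\mid q\notin y\}$. This negative program $P$ satisfies $F_P(J)=\bigcup_{y\supseteq J}F(y)=F(J)$. All atoms occur in it, because $F(\emptyset)=[n]$. Thus $S$ is a strict stable class of $P$.

Let $I$ be a stable trap space. If $\mathcal S(I)\subseteq S$, then $\mathcal S(I)=S$, since $f$ has one orbit. But a set $\mathcal S(I)$ with more than two members meets at least three layers, a contradiction. So $\mathcal S(I)$ contains some $y\notin S$. It then contains $\{F(y),F^2(y)\}=\{\emptyset,[n]\}$, which gives $I=(\emptyset,[n])$. A stable partial model exists and is a stable trap space, so $(\emptyset,[n])$ is also the only regular model. ∎

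**Proof of Theorem 4.1.** By Lemma 4.2, it suffices to give antitone cycles of the stated sizes in two consecutive layers. For even $n$, take layer $n/2$ with any cyclic permutation. It has $N=2K$ members.

For odd $n$, put $k=(n-1)/2$. Let $Y$ be a family of $k$-subsets of $[n-1]$ whose size is whichever of $K$ and $K-1$ is odd. The comparability graph of $Y\cup\{y+n\mid y\in Y\}$ consists of $|Y|$ disjoint edges, so Lemma 4.1 applies.

Now let $n=6s+3$, so that $k=3s+1$. Partition $[n]$ into an ordered list of $2s+1$ triples. Call a triple *mixed* for $x$ if $x$ contains one or two of its elements. Say that $x$ has *type* $i\in\{1,2\}$ if it has a mixed triple and contains $i$ elements of the first one. Let $A$ consist of the $k$-sets of type 1, and $B$ of the $(k+1)$-sets of type 2.

Let $a\in A$, let $T$ be its first mixed triple, and let $u\notin a$. If $u$ lies in an earlier triple, then that triple is disjoint from $a$, and $a+u$ has type 1. If $u$ lies in a later triple, then $a+u$ again has type 1. Thus $a+u\in B$ iff $u\in T$. Every member of $B$ arises in this way. Each component of $A\cup B$ is therefore obtained by fixing a set outside its first mixed triple and taking the six mixed subsets of that triple. It is a hexagon.

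Let $G(z)=\sum z^{|x|}$, summed over all sets of type 1. Complementing inside the first mixed triple shows that the corresponding sum for type 2 is $zG(z)$. Hence $(1+z)G(z)=(1+z)^n-(1+z^3)^{2s+1}$, that is,

$$G(z)=(1+z)^{n-1}-(1-z+z^2)(1+z^3)^{2s}.$$

The coefficient of $z^{3s+1}$ gives $|A|=|B|=K+\binom{2s}s$. Delete one hexagon if their number is even, and apply Lemma 4.1. ∎

### Proofs for Sections 5.1 and 5.2

**Proof of Lemma 5.1.** When the chain contains an edge $a\subsetneq b$ of $S^\circ$, charge it to the end with the larger value of $t$, choosing $a$ in case of a tie.

Fix $a\in A\cap S^\circ$, put $\ell=2t(a)$, and condition on $a$ lying on the chain. If the chain is charged to $a$, then $1\le|b\setminus a|\le\ell$. So the next $\ell$ elements added after $a$ include all of $b\setminus a$, for some neighbor $b$ of $a$. These elements form a uniformly random $\ell$-subset of $[n]\setminus a$.

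The $\ell$-sets that contain a member of a given intersecting family are themselves intersecting. By Lemmas 3.1(1) and 2.1, the conditional probability of a charge to $a$ is therefore at most

$$\frac{2\ell}{n-|a|}\le\frac{9t(a)}n.$$

The same bound holds on $B$ by duality. Thus $p_2\le\sum_{x\in S^\circ}9t(x)w(x)/n$, and (2) gives

$$p_0+\sum_{x\in S^\circ}w(x)\Bigl(1-\frac{9t(x)}n\Bigr)\le1.$$

For $t=t(x)\le n/50$, inequality (1) yields

$$Nw(x)\Bigl(1-\frac{9t}n\Bigr)\ge1+\frac{1.64t^2-9t-1}n\ge1+\frac{t^2-33}n.$$

It follows that

$$Np_0+\Bigl(1-\frac{33}n\Bigr)|S^\circ|+\frac1n\sum_{x\in S^\circ}t(x)^2\le N.$$

We have $|S^\circ|\ge|S|-O(N/n^2)$ and $|S|\ge N$. Hence $|S|=(1+O(1/n))N$, $p_0=O(1/n)$, and $\sum_{x\in S^\circ}t(x)^2=O(N)$. The last assertion of the lemma follows by Markov's inequality. ∎

**Proof of Lemma 5.2.** *Step 1: $d=O(1)$.* By Lemma 5.1, there is an absolute integer constant $R$ such that at most $m/16$ members of $S$ have $t(x)>R$. Call $x$ *good* if $t(x)\le R$ and $t(\sigma(x))\le R$. At most $m/8$ members are not good. A good member has $|\Delta(x)|\le2R$, because $x$ and $\sigma(x)$ are comparable.

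Call an edge good if both ends are good. At most $dm/8$ edges are not good, so at least $3m/4$ members of $A$ lie on at least $d/2$ good edges. For $a\in A$, let $W(a)$ be the union of the sets $b\setminus a$ over the good edges at $a$.

We count the pairs $(a,u)$ with $u\in W(a)\setminus\Delta(a)$. For such a pair, the set $y=a+u$ satisfies $t(y)\le R$ and is contained in a good member of $B$. For each set $y$ arising in this way, fix one such member $b_y$, depending only on $y$. Lemma 3.1(3), applied to the edge $a\subsetneq b_y$, gives $u\in\Delta(b_y)$. Each $y$ therefore arises from at most $2R$ pairs, and there are at most $(2R+1)N$ sets $y$. Hence

$$\sum_{a\in A}|W(a)|\le2Rm+2R(2R+1)N=O(m).$$

So some $a$ lying on at least $d/2$ good edges has $|W(a)|=O(1)$. These edges give distinct subsets of $W(a)$. Therefore $d/2\le2^{|W(a)|}=O(1)$.

*Step 2: long edges.* Only $O(N/n^2)$ edges have a non-central end. For each remaining long edge $e$, say $a\subsetneq b$, choose a set $y_e$ strictly between its ends. It is central and does not belong to $S$. Every member of $S$ comparable with $y_e$ is a neighbor of $a$ or of $b$, so there are at most $2d$ of them. Given that $y_e$ is on the chain, each central one is on the chain with probability $O(1/n)$. Thus, with probability at least $w(y_e)/2\ge1/(2N)$, the chain contains $y_e$ and misses $S^\circ$.

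A chain contains $y_e$ for at most $d^2$ edges $e$. To see this, take such an edge $a\subsetneq b$ with $y_e$ smallest. The larger end of any other such edge contains $a$. This leaves at most $d$ choices for that end, and then at most $d$ for the smaller end.

There are consequently at most $2d^2Np_0=O(N/n)$ long edges with central ends. Since there are at least $m\ge N/2$ edges in total, some edge is short. Lemma 3.1(2) gives $d\le2$. ∎

**Proof of Lemma 5.3.** Given that $x\in S^\circ$ is on the chain, a fixed central neighbor is on it with probability at most $1/(n/2-t(x))$. Counting each edge from both ends gives

$$2p_2\le d\sum_{x\in S^\circ}\frac{w(x)}{n/2-t(x)}.\tag{4}$$

The total weight $\sum_{x\in S^\circ}w(x)$ is at most $2$, so $p_2=O(1/n)$. By (2), the total weight is then at most $1+O(1/n)$. By Lemma 5.1, at least $N-O(N/n)$ members have $t(x)\le\sqrt n$, and each has weight at least $1/N$. The other central members therefore have total weight $O(1/n)$. Now (4) gives

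$$2p_2\le d\,\frac{1+O(1/n)}{n/2-\sqrt n}+O(n^{-2})=\frac{2d}n+O(n^{-3/2}).\qquad∎$$

### Proofs for Section 5.3

We repeatedly use two consequences of Definition 5.1 and Proposition 3.2.

- **(F1)** A proper subset of a member of $A$ is low. A proper superset of a member of $B$ is high.
- **(F2)** If $b\in B$ lies only on short edges, then each proper subset of $b$ is low or belongs to $A$. If $a\in A$ lies only on short edges, then each proper superset of $a$ is high or belongs to $B$.

For (F2), note that $a\subseteq y\subsetneq b$ forces $y=a$ when the edge $a\subsetneq b$ is short.

**Proof of Lemma 5.4.** A chain through a gap $(y,y+j)$ misses $S$. On such a chain, $y$ is the last set that contains no member of $S$, so the chain passes through no other gap. The chain passes through a given gap with probability $1/\bigl(n\binom{n-1}{|y|}\bigr)\ge1/(nK)$. Hence $p_0\ge g/(nK)$, and Lemma 5.1 gives $g=O(N)$. ∎

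**Proof of Lemma 5.5.** By duality it suffices to treat $A$. Discard the $O(nN)$ triples in which $a$ is not tame, and the at most $2mn$ triples with $a+q\in B$. For the remaining triples, $a-p$ is low and $a+q$ is high. Put $x=a-p+q$.

*Case 1: $x\notin S$.* A chain through $a-p$, $x$ and $a+q$ misses $S$. These three sets determine $(a,p,q)$, and the chain passes through them with probability at least $1/(n^2N)$. On such a chain, the first set containing a member of $S$ is $x$ or $a+q$. So one chain accounts for at most two triples. There are thus at most $2n^2Np_0=O(nN)$ triples in this case.

*Case 2: $x=b\in B$.* The triple is determined by $(b,p,q)$, so we may discard the $O(nN)$ triples in which $b$ is not tame. For each tame $b$, fix an element $v$ with $b-v\in A$. We have $v\ne q$, because $b-q=a-p$ is low. Hence $v\in a$. Put $y=b-v+p$. Then $y-q=a-v$ is low by (F1). By (F2), applied to $b-v$, the set $y$ is high or belongs to $B$.

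If $y\in B$, then $b$ leaves at most two choices for $p$, which gives at most $2mn$ triples. Otherwise $(y-q,y)$ is a gap. This gap and $p$ determine $q$ and the set $b-v=y-p$, and so leave at most two choices for $b$. This gives at most $2ng=O(nN)$ triples. ∎

**Proof of Lemma 5.6.** The bound on $|J(\delta)|$ follows from $\sum_je_j\le2m\le2N$.

For $|k-n/2|\le\sqrt n$, let $E_{j,k}$ be the family of $k$-sets in $E_j$, regarded as subsets of $[n]\setminus\{j\}$. By Lemma 5.1, the other layers contribute $O(N/n)$ to $\sum_je_j$.

Suppose that $a\in E_{j,k}$, $p\in a$, $q\notin a+j$ and $a-p+q\notin E_{j,k}$. Then $a-p+q\notin A$ or $(a+j)-p+q\notin B$. Every member of $S$ lies on two edges, so Lemma 5.5 bounds the number of such $(j,a,p,q)$ by $O(nN)$. Applying Lemma 2.2 to each non-empty $E_{j,k}$, we obtain

$$\sum_{j,k}|E_{j,k}|\,\ln\Bigl(\tbinom{n-1}k\big/|E_{j,k}|\Bigr)=O(N).$$

All terms are non-negative. In our range of $k$, we have $\binom{n-1}k\ge c_1N$ for an absolute constant $c_1\in(0,1)$. If $\delta\le c_1^2$ and $j\notin J(\delta)$, then the logarithm is at least $\ln(c_1/\delta)\ge\frac12\ln(1/\delta)$, and the claim follows. If $\delta>c_1^2$, the claim follows from $\sum_je_j\le2N$. ∎

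**Proof of Lemma 5.7.** Let $(b,i)$ be such a pair, and put $a=b-i+j$. Since $a$ and $b$ are typical, there are $u,v\in J(n^{-1/4})$ with $a+u\in B$ and $b-v\in A$. By (F1), the set $b-i=a-j$ is low and the set $a+i=b+j$ is high. Hence $v\ne i$ and $u\ne i$. It follows that $v\in a\cap b$ and $u\notin a\cup b$, so $i,j,u,v$ are distinct. With $z=b-i-v$, we have

$$z+i\in A,\qquad b=z+i+v\in B,\qquad a=z+j+v\in A,\qquad b^*=z+j+v+u\in B.$$

The sets $z+i$ and $b^*$ lie only on short edges, because they are neighbors of tame members.

We claim that $(y,y+i)$ is a gap for at least one

$$y\in\{z+j,\ \ z+v+u,\ \ z+j+u\}.$$

Suppose not. The set $z+j\subsetneq a$ is low, so $z+j+i$ is not high. By (F2), applied to $z+i$, we get $z+j+i\in B$. Now $z+v+u+i\supsetneq b$ and $z+j+u+i\supsetneq z+j+i$ are both high by (F1). Therefore neither $z+v+u$ nor $z+j+u$ is low. By (F2), applied to $b^*$, both belong to $A$. Together with $a$, they are three neighbors of $b^*$. This contradicts $d=2$ and proves the claim.

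The gap determines $y$ and $i$. Given also $u$, $v$ and which of the three cases occurs, we recover $z$ and $b$. The number of pairs is thus at most $3g\,|J(n^{-1/4})|^2=O(\sqrt n\,N)$. ∎

**Proof of Lemma 5.8.** Fix $j$, and let $\mathcal C$ be a uniformly random maximal chain of $2^{[n]\setminus\{j\}}$. A set $y\subseteq[n]\setminus\{j\}$ lies on $\mathcal C$ with probability at least $1/K$. If $t(y)\le n^{1/4}$, this probability is $(1+O(n^{-1/2}))/K$. Consider the three antichains

$$X=\{b\in B\mid b\text{ typical},\ j\notin b\},$$

$$Y=\{a-j\mid a\in A\text{ typical},\ j\in a\},$$

$$Z=\{a\in E_j\mid a\text{ typical}\}.$$

Let $\mathcal X,\mathcal Y,\mathcal Z$ be the events that $\mathcal C$ meets them.

*Step 1: a lower bound on $\Pr(\mathcal X\cap\mathcal Y)$.* Since $d=2$, the number of edges $a\subsetneq b$ with $j\in b\setminus a$ is

$$2\,|\{b\in B\mid j\in b\}|-2\,|\{a\in A\mid j\in a\}|.$$

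By Lemma 5.2, it is also $e_j+O(N/n)$. Hence $|X|+|Y|\ge m-e_j/2-O(N/\ln n)$, while $|Z|\ge e_j-O(N/\ln n)$. Using $m=(1+O(1/n))K$, we get

$$\Pr(\mathcal X)+\Pr(\mathcal Y)+\Pr(\mathcal Z)\ge1+\frac{e_j}{2K}-O\Bigl(\frac1{\ln n}\Bigr).$$

Condition on a given $a\in Z$ lying on $\mathcal C$. A member of $X$ on $\mathcal C$ must be a neighbor of $a$. A member $a'-j$ of $Y$ on $\mathcal C$ must have $a'$ a neighbor of $a+j$. There are at most four such sets, each of size $|a|\pm1$, and each lies on $\mathcal C$ with conditional probability $O(1/n)$. So $\Pr(\mathcal X\cap\mathcal Z)$ and $\Pr(\mathcal Y\cap\mathcal Z)$ are $O(1/n)$. Inclusion–exclusion now gives

$$\Pr(\mathcal X\cap\mathcal Y)\ge\frac{e_j}{2K}-O\Bigl(\frac1{\ln n}\Bigr).\tag{5}$$

*Step 2: an upper bound on $\Pr(\mathcal X\cap\mathcal Y)$.* Suppose that $\mathcal C$ contains $b\in X$ and $a-j\in Y$. Since $b\not\subseteq a$, we have $a-j\subsetneq b$.

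If $a-j=b-i$ for some $i$, then $(b,i)$ is one of the pairs of Lemma 5.7. For each such pair, $\mathcal C$ contains both $b$ and $b-i$ with probability $O(1/(nN))$. This case therefore has probability $O(n^{-1/2})$.

Otherwise, $\mathcal C$ contains a set $y$ with $a-j\subsetneq y\subsetneq b$. Then $|a|\le|y|<|b|$, so $t(y)\le n^{1/4}$. By (F2), applied to $b$ and to $a$, one of the following holds:

- $y$ is a neighbor of $b$;
- $y+j$ is a neighbor of $a$;
- $(y,y+j)$ is a gap.

Conditioning on the member of $X$ that lies on $\mathcal C$ shows that the first alternative has probability $O(1/n)$. Conditioning on the member of $Y$ shows the same for the second. The third has probability at most $(1+O(n^{-1/2}))g_j/K$. As $g_j=O(N)$, we obtain

$$\Pr(\mathcal X\cap\mathcal Y)\le\frac{g_j}K+O(n^{-1/2}).$$

Together with (5), this proves $g_j\ge e_j/2-O(N/\ln n)$.

*Step 3: summation.* Take $\delta=(\ln n)^{-1/2}$ and sum over $j\in J(\delta)$. By Lemma 5.6,

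$$g\ge\frac12\sum_{j\in J(\delta)}e_j-O\Bigl(\frac N{\sqrt{\ln n}}\Bigr)\ge m-O\Bigl(\frac N{\ln\ln n}\Bigr).$$

Lemmas 5.1 and 5.4 give the stated bound on $p_0$. ∎

### Proofs for Section 5.4

**Proof of Theorem 5.1.** The lower bound, including its version for regular models, is Theorem 4.1.

For the upper bound, Proposition 3.1 lets us consider an antitone cycle $S$ on $[n]$. If $S$ is an antichain or $|S|<N$, then $|S|\le N\le2K$. Otherwise $d\le2$ by Lemma 5.2. Lemma 5.3, together with Lemma 5.8 when $d=2$, gives

$$p_2-p_0\le\frac1n+O\Bigl(\frac1{n\ln\ln n}\Bigr).$$

The $m$ pairs $\{a,\sigma(a)\}$ with $a\in A$ partition $S$, and all but $O(N/n^2)$ of them lie in $S^\circ$. The two sets of a pair lie in different layers. The two largest layers have sizes $N$ and $N$ for odd $n$, and $N$ and $nN/(n+2)$ for even $n$. In both cases,

$$w(a)+w(\sigma(a))\ge\frac{n+1}{nK}.$$

Equation (2) now yields

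$$\bigl(m-O(N/n^2)\bigr)\frac{n+1}{nK}\le\frac{n+1}n+O\Bigl(\frac1{n\ln\ln n}\Bigr).$$

Hence $|S|=2m\le\bigl(1+O(1/(n\ln\ln n))\bigr)2K$. The two limits follow because $2K/N$ equals $1$ for even $n$ and $1+1/n$ for odd $n$. ∎

**Proof of Corollary 5.1.** As in the proof of Proposition 3.1, the class is order-isomorphic to an antitone cycle on $[n]$. Either it is an antichain, or it has degree $1$ or $2$ by Proposition 3.2 and Lemma 5.2. The three constructions in the proof of Theorem 4.1 have degrees $0$, $1$ and $2$. Each has at least $N$ members for all sufficiently large $n$ for which it is defined. ∎
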